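\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\capa}{\mathrm{cap}}

\begin{document}

\title[A reversiblization with logarithmic distortion]{On capacities, stationary hitting times and a reversiblization of finite Markov chains with logarithmic distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
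Given an irreducible Markov generator $Q$ on $n$ states with stationary distribution $\pi$, we construct a $\pi$-reversible generator $M_3$ of Metropolis type such that the capacity between any two disjoint sets is the same for $Q$ and $M_3$ up to a factor $2\log n$. In this sense every finite chain is an electrical network up to a logarithm. Up to a universal multiple of the same factor, $M_3$ also reproduces all commute times, all singular values of $Q$, and the hitting time of every set from stationarity in the Laplace transform order. The factor may be replaced by $3+3\log(2\theta)$, where $\theta$ is the relaxation time of the symmetrized jump chain. For capacities and for the Laplace transform order, no reversible generator does better than order $\log n$ in the worst case, and the Metropolis-Hastings and additive reversiblizations can lose a factor of order $\sqrt n$ or more. We also compare time-averaged mixing times, with an extra factor $\log(1/\min\pi)$, and give one-sided bounds for asymptotic variances and large deviations.
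\end{abstract}

\maketitle

\section{Introduction}

In this paper we ask how faithfully a finite Markov chain can be represented by a reversible one. The question comes from \cite{CH20}, who compared a generator $Q$ with its two Metropolis-Hastings (MH) reversiblizations $M_1,M_2$ and its additive reversiblization $\bar Q$. They showed that $M_1$ and $\bar Q$ are slower than $Q$ as measured by hitting times and capacities, and conjectured that $M_2$ is faster. This would enclose every chain between two reversible ones. The conjecture fails on a directed cycle, for the reason familiar from \cite{DHN00}: $Q$ may travel ballistically while $M_2$ diffuses. The underlying problem remains. Can every chain be enclosed between two reversible chains that are close to each other?

We show that two multiples of a single reversible generator $M_3$ suffice. On $n$ states, and for all disjoint non-empty sets $A,B$,
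$$\frac{\capa(A,B,M_3)}{2\log n}\le \capa(A,B,Q)\le 2\log n\cdot\capa(A,B,M_3).$$
Irreducibility is the only assumption, and the order $\log n$ is optimal. The same generator captures all hitting times from stationarity and all singular values. It has no tuning parameter, and in stationarity a proposal costs on average at most $1+\log n$ steps of $Q$ or of its time-reversal.

The potential theory of non-reversible chains was developed by \cite{DS11}, \cite{GL14} and \cite{HM18} through saddle point formulas, and by \cite{BF16} through networks that contain amplifiers as well as resistors. These works show that capacities of $Q$ are at least those of $\bar Q$. A converse holds under a sector condition \citep{GL14}, with a constant that can be a power of $n$. The edge-by-edge reversiblizations of \cite{CW23} also lose a power of $n$, by Proposition \ref{prop:cycle} below. Reversiblizing the chain at one well-chosen time scale, as in \cite{Paulin15} and \cite{Hermon23}, describes a relaxation time. Our task is to treat all sets and all time scales with one generator.

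Several ingredients have precedents. The Dirichlet form of $M_3$ is a weighted sum of symmetrized Schur complements of $Q$. Sums of this kind serve as error norms in the directed Laplacian solver of \cite{CKK18}, and elimination in random order is used by \cite{KS16}. Our chaining argument is in the spirit of the Rademacher-Menshov inequality, with the record counting used for random search trees \citep{SA96} in place of dyadic intervals.

The paper proceeds as follows. Section \ref{sec:M3} defines $M_3$. Section \ref{sec:geom} proves the capacity comparison and interprets it as a bound on the distance from $Q$ to the reversible generators. Section \ref{sec:compare} treats the remaining parameters. Section \ref{sec:ex} gives two examples, the first of which supplies the matching lower bound.

\section{Metropolis-Hastings kernels: $M_1$, $M_2$ and $M_3$}\label{sec:M3}

Throughout, $Q$ is the generator of an irreducible chain $(X_t)_{t\ge0}$ on a set $\cX$ of $n\ge2$ states, with stationary distribution $\pi$, semigroup $(P_t)$ and jump rates $q(x)=-Q(x,x)$. Its time-reversal is $Q^*(x,y)=\pi(y)Q(y,x)/\pi(x)$, with law $\Prob^*$, and $\bar Q=(Q+Q^*)/2$. The generators $M_1$ and $M_2$ of \cite{CH20} with target $\pi$ have off-diagonal entries $\min\{Q,Q^*\}$ and $\max\{Q,Q^*\}$. We write $R\succeq R'$ for the Peskun ordering, which means $R(x,y)\ge R'(x,y)$ for all $x\ne y$.

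Inner products and norms are those of $L^2(\pi)$. A generator $R$ with $\pi R=0$ has Dirichlet form
$$\cE_R(f):=\langle -Rf,f\rangle=\frac12\sum_{x\ne y}\pi(x)R(x,y)(f(y)-f(x))^2 .$$
Let $\tau_A=\tau_A(Q)$ be the hitting time of $A$, and let $\tau_A^+$ be the first time, not earlier than the first jump, at which the chain is in $A$.

\begin{definition}[The third MH generator]
Run the chain from $x$ until $\tau_x^+$, and list the distinct states other than $x$ that it visits, in order of first appearance, as $Z_1,Z_2,\dots$ For $x\ne y$ put
$$M_3(x,y):=q(x)\sum_{j\ge1}\frac{\Prob_x(Z_j=y)+\Prob^*_x(Z_j=y)}{j(j+1)},$$
where $\{Z_j=y\}$ requires the list to have at least $j$ entries. The diagonal is chosen so that rows sum to zero.
\end{definition}

This is a propose-and-reject rule. At rate $2q(x)$, choose a direction of time by a fair coin and draw an integer $J\geq 1$ with $\Prob(J\ge j)=1/j$. Follow the chain in that direction and move to the $J$-th new state, unless the path returns to $x$ first. Even if $Q$ is reversible, $M_3$ is in general different from $Q$.

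Let $(Y_k)_{k\in\mathbb Z}$ be the stationary jump chain of $Q$, with transition probabilities $Q(x,y)/q(x)$ for $y\ne x$. We write $\bE$ for its expectation, rescaled so that $\{Y_0=x\}$ has mass $\pi(x)q(x)$. Read backwards, $Y$ is the jump chain of $Q^*$. Let $D_{ij}$ be the number of distinct states among $Y_i,\dots,Y_j$. Call a pair $i<j$ a \emph{link} if each of $Y_i$ and $Y_j$ occurs only once in $Y_i,\dots,Y_j$.

Let $\theta\ge1/2$ be the inverse spectral gap of the additive reversiblization of the jump chain, so that
\begin{equation}\label{eq:poincare}
\bE f(Y_0)^2\le\theta\,\cE_Q(f)\qquad\text{whenever }\bE f(Y_0)=0 .
\end{equation}
With $H_n=\sum_{k=1}^n1/k$, the factor in all our comparisons is
\begin{equation}\label{eq:ell}
\ell:=\min\{2(H_n-1),\ 3+3\log(2\theta)\}\le2\log n .
\end{equation}

\begin{lemma}\label{lem:basic}
The generator $M_3$ has the following properties.
\begin{enumerate}
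\item It is $\pi$-reversible, and $\cE_{M_3}(f)=\bE\eta_0$, where
\begin{equation}\label{eq:eta}
\eta_i:=\sum_{j:\ (i,j)\text{ is a link}}\frac{(f(Y_j)-f(Y_i))^2}{D_{ij}(D_{ij}-1)} .
\end{equation}
\item (Peskun ordering) $M_3\succeq\bar Q\succeq M_1$ and $2M_3\succeq M_2$. In particular $\cE_{M_3}\ge\cE_Q$.
\item (Cost) In stationarity, a proposal uses on average exactly $H_n$ steps of a jump chain.
\end{enumerate}
\end{lemma}

\begin{proof}
The quantity $a_j(x,y):=\pi(x)q(x)\Prob_x(Z_j=y)$ is the $\bE$-expected number of links $(0,k)$ with $Y_0=x$, $Y_k=y$ and $D_{0k}=j+1$. The reversal of a link is a link, so $\pi(x)q(x)\Prob_x^*(Z_j=y)=a_j(y,x)$. Hence
$$\pi(x)M_3(x,y)=\sum_{j\geq 1}\frac{a_j(x,y)+a_j(y,x)}{j(j+1)},$$
which gives (1). The term $j=1$ of $M_3$ is $\bar Q$, which gives (2).

For (3), step $k+1$ is simulated exactly when $Y_0\notin\{Y_1,\dots,Y_k\}$ and $J\ge D_{0k}$. By stationarity the mean number of steps is the mean of
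$$\sum_{k\ge0}\frac{\mathbf 1\{Y_{-k}\notin\{Y_{-k+1},\dots,Y_0\}\}}{D_{-k,0}} .$$
Almost surely the non-zero terms of this sum are $1,1/2,\dots,1/n$. The same argument applies to $Q^*$.
\end{proof}

\section{Geometric interpretation of $M_3$}\label{sec:geom}

Let $\cR(\pi)$ be the set of $\pi$-reversible generators. \cite{CH20}, following \cite{BD01}, identified $M_1$ and $M_2$ as points of $\cR(\pi)$ nearest to $Q$ when distance is measured by differences of rates. We measure it by ratios of capacities. For disjoint non-empty $A,B\subseteq\cX$ let
$$\capa(A,B,Q):=\sum_{x\in A}\pi(x)q(x)\Prob_x(\tau_B^+<\tau_A^+).$$
With the factor $q(x)$ included, every $M\in\cR(\pi)$ obeys the classical Dirichlet principle
\begin{equation}\label{eq:dirichlet}
\capa(A,B,M)=\min\{\cE_M(f):\ f|_A=1,\ f|_B=0\}.
\end{equation}
Define the pseudo-distance
$$d_{\capa}(Q,M):=\max_{A,B}\left|\log\frac{\capa(A,B,M)}{\capa(A,B,Q)}\right|,\qquad
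d_{\capa}(Q,\cR(\pi)):=\inf_{M\in\cR(\pi)}d_{\capa}(Q,M).$$

\begin{theorem}\label{thm:geom}
Every irreducible generator $Q$ satisfies $d_{\capa}(Q,M_3)\le\log\ell$. That is, for all disjoint non-empty $A,B$,
\begin{equation}\label{eq:cap}
\ell^{-1}\capa(A,B,M_3)\le\capa(A,B,Q)\le\ell\,\capa(A,B,M_3).
\end{equation}
Moreover, for $n\ge3$, with the supremum taken over irreducible generators on $n$ states,
$$\log\left(\tfrac14\log\tfrac n2\right)\le\sup_Q d_{\capa}(Q,\cR(\pi))\le\log(2\log n).$$
\end{theorem}

\begin{rk}
The second term in \eqref{eq:ell} matters on large state spaces. By Theorems 1.3 and 1.4 of \cite{Chatterjee23}, $\theta$ is at most a constant times the square of the mixing time of the lazy jump chain. If $\cX=\{0,1\}^d$ and that chain mixes in a number of steps polynomial in $d$, then $\ell=O(\log d)$.
\end{rk}

The proof rests on two lemmas. The first says that the energy of $f$ under $M_3$ pays for the squared increments of $f$ along the non-reversible trajectory, over all time intervals at once.

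\begin{lemma}\label{lem:control}
For every $f:\cX\to\mathbb R$ there is a non-negative measurable function $\xi$ of sequences such that the variables $\xi_k:=\xi(Y_k,Y_{k+1},\dots)$ satisfy $\bE\xi_0\le2\ell\,\cE_{M_3}(f)$ and, for every trajectory,
\begin{equation}\label{eq:control}
(f(Y_j)-f(Y_i))^2\le\sum_{k=i}^{j-1}\xi_k\qquad\text{for all }i<j .
\end{equation}
\end{lemma}

\begin{proof}
Fix the trajectory and $i<j$. Give the states independent uniform marks $(U_x)_{x\in\cX}$ in $[0,1]$, and write $\E_U$ for the average over the marks. Call a link $(a,b)$ \emph{active} if its ends carry the two smallest marks among the states $Y_a,\dots,Y_b$. This has probability $2/(D_{ab}(D_{ab}-1))$.

Read $Y_i,\dots,Y_j$ from the left, and let $i=k_0<k_1<\dots<k_s$ be the \emph{records}, the indices at which the mark is strictly smaller than all marks read before. Then $Y_{k_s}$ is the state $z$ of smallest mark in the segment. For $r<s$, let $k_r'$ be the last index before $k_{r+1}$ at which the state $Y_{k_r}$ occurs. Every state strictly between $k_r'$ and $k_{r+1}$ has a larger mark than $Y_{k_r}$, so $(k_r',k_{r+1})$ is an active link. The increments of $f$ over these $s$ links sum to $f(z)-f(Y_i)$. The $d$-th distinct state read is a record with probability $1/d$, so $\E_U s\le H_n-1$.

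Reading from the right gives active links whose increments sum to $f(Y_j)-f(z)$. They differ from the previous ones, because their smaller mark is at the left end. We have thus written $f(Y_j)-f(Y_i)$ as a random sum $\sum_{r=1}^Nb_r$. For any such representation the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:CS}
(f(Y_j)-f(Y_i))^2\le \E_U N\cdot\E_U\sum_{r=1}^Nb_r^2 .
\end{equation}
Here $\E_UN\le2(H_n-1)$, and $\E_U\sum b_r^2\le2\sum_{k=i}^{j-1}\eta_k$ with $\eta_k$ as in \eqref{eq:eta}. So $\xi_k=4(H_n-1)\eta_k$ proves the lemma when $\ell=2(H_n-1)$.

Now suppose $\ell=3+3\log(2\theta)$. Subtract a constant so that $\bE f(Y_0)=0$, and put $p=1/(2\theta)\le1$. Stop each of the two readings at the first state with mark at most $p$, if there is one. In each reading, the number of links used is then at most the number of records with mark above $p$, whose mean is at most
$$\sum_{d\ge1}\int_p^1(1-u)^{d-1}\,du=\log(2\theta).$$
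If the readings are stopped in this way at indices $a<b$, complete the sum with the two terms $-f(Y_a)$ and $f(Y_b)$. In every other case both readings end at the same state and nothing is missing. A given index is a stopping index with probability at most $p$, so the squares of the added terms have mean sum at most $p\sum_{k=i}^{j-1}(f(Y_k)^2+f(Y_{k+1})^2)$. By \eqref{eq:CS}, inequality \eqref{eq:control} holds with
$$\xi_k=(2+2\log(2\theta))\big(2\eta_k+pf(Y_k)^2+pf(Y_{k+1})^2\big).$$
By \eqref{eq:poincare} and Lemma \ref{lem:basic}, $\bE\xi_0\le(2+2\log(2\theta))(2\cE_{M_3}(f)+\cE_Q(f))\le2\ell\,\cE_{M_3}(f)$.
\end{proof}

The second lemma concerns the chain watched on a non-empty set $S$. Put $\rho:=\min\{k\ge1:Y_k\in S\}$ and $\bE_S:=\sum_{y\in S}\pi(y)q(y)\E_y$. On functionals of $(Y_k)_{k\geq 0}$ this is the restriction of $\bE$ to $\{Y_0\in S\}$. Decomposing according to the last visit to $S$ at or before time $0$ gives Kac's formula
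\begin{equation}\label{eq:kac}
\bE_S\sum_{k=0}^{\rho-1}\xi_k=\bE\xi_0
\end{equation}
for every non-negative $\xi_k=\xi(Y_k,Y_{k+1},\dots)$. Taking $\xi_0=\mathbf 1\{Y_0=x\}/q(x)$ shows that
\begin{equation}\label{eq:mu}
\sum_{y\in S}\mu_y=\pi,\qquad\text{where }\mu_y(x):=\pi(y)q(y)\,\E_y\int_0^{\tau_S^+}\mathbf 1\{X_t=x\}\,dt .
\end{equation}
If $(F_y)_{y\in S}$ are functions with $F_y(y)=0$, then Dynkin's formula reads
\begin{equation}\label{eq:dynkin}
\bE_S F_{Y_0}(Y_\rho)=\sum_{y\in S}\mu_y(QF_y).
\end{equation}
Since $\pi Q=0$, the choice $F_y=g-g(y)$ gives $\bE_Sg(Y_\rho)=\bE_Sg(Y_0)$ for every $g$. Using this, and then $F_y=(f-f(y))^2$, we obtain two further expressions for the Dirichlet form of the watched chain:
\begin{equation}\label{eq:trace}
\cT_S(f):=\tfrac12\bE_S(f(Y_\rho)-f(Y_0))^2=\bE_S\big[f(Y_0)(f(Y_0)-f(Y_\rho))\big]=\langle\hat f,-Qf\rangle .
\end{equation}
Here $\hat f(x):=\sum_{y\in S}f(y)\mu_y(x)/\pi(x)$ is an average of the values of $f$ on $S$, and $\hat f=f$ on $S$. Note that $\cT_{\cX}=\cE_Q$ and that $\cT_S=0$ if $|S|=1$. We set $\cT_\emptyset=0$.

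\begin{lemma}\label{lem:trace}
For every $f:\cX\to\mathbb R$,
$$\ell^{-1}\max_S\cT_S(f)\le\cE_{M_3}(f)\le\ell\max_S\cT_S(f).$$
\end{lemma}

\begin{proof}
By Lemma \ref{lem:control} and \eqref{eq:kac}, $2\cT_S(f)\le\bE\xi_0\le2\ell\,\cE_{M_3}(f)$. This is the first inequality.

For the second, let $S_p$ contain each state independently with probability $p$. A transition of the watched chain between different states is a link whose ends lie in $S_p$ and whose other states do not. For a link with $D$ distinct states this has probability $p^2(1-p)^{D-2}$. As $\int_0^1p(1-p)^{D-2}dp=1/(D(D-1))$, Lemma \ref{lem:basic} gives
\begin{equation}\label{eq:mixture}
\cE_{M_3}(f)=2\int_0^1\E\,\cT_{S_p}(f)\,\frac{dp}p .
\end{equation}
Write $T^*=\max_S\cT_S(f)$. Only sets with at least two elements contribute, so
$$\cE_{M_3}(f)\le2T^*\sum_{k=2}^n\int_0^1\binom nkp^{k-1}(1-p)^{n-k}\,dp=2(H_n-1)T^* .$$
Next, normalize $\bE f(Y_0)=0$. Since $\cT_S(f)\le2\bE_Sf(Y_0)^2$, inequality \eqref{eq:poincare} gives $\E\,\cT_{S_p}(f)\le2p\theta\,\cE_Q(f)\le2p\theta T^*$. Hence also
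$$\cE_{M_3}(f)\le2T^*\int_0^1\min\{1,2\theta p\}\,\frac{dp}p=(2+2\log(2\theta))T^* .$$
The smaller of the two bounds is at most $\ell T^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geom}]
If $f|_A=1$ and $f|_B=0$, the middle expression in \eqref{eq:trace} shows that $\capa(A,B,Q)=\cT_{A\cup B}(f)\le\ell\,\cE_{M_3}(f)$. Minimizing over $f$ and using \eqref{eq:dirichlet} gives the right inequality in \eqref{eq:cap}.

For the left one, take $f(x)=\Prob_x(\tau_A<\tau_B)$. Then $-Qf$ vanishes off $A\cup B$, is non-positive on $B$, and equals $q(x)\Prob_x(\tau_B^+<\tau_A^+)$ at $x\in A$. For every non-empty $S$ we have $0\le\hat f\le1$, and so
$$\cT_S(f)=\langle\hat f,-Qf\rangle\le\capa(A,B,Q).$$
Thus $\capa(A,B,M_3)\le\cE_{M_3}(f)\le\ell\,\capa(A,B,Q)$. This proves \eqref{eq:cap} and the upper bound on the supremum. The lower bound is Proposition \ref{prop:cycle}.
\end{proof}

\section{Performance comparisons between $Q$ and $M_3$}\label{sec:compare}

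We now turn to the other criteria considered by \cite{CH20}. For the spectrum and the mixing time of $Q$ we use versions suited to non-reversible chains.

\begin{itemize}
\item (Commute and average hitting times) Let $t_{com}^{x,y}:=\E_x\tau_y+\E_y\tau_x$ and $t_{av}:=\sum_{x,y}\pi(x)\pi(y)\E_x\tau_y$.

\item (Singular values) Let $0=\gamma_1<\gamma_2\le\dots\le\gamma_n$ be the singular values of $Q$ on $L^2(\pi)$, and $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ the eigenvalues of $-M_3$. The time $1/\gamma_2$ governs the convergence of time averages, see \cite{Chatterjee23} and \cite{EL26}.

\item (Mixing times) Let $t_{mix}$ be the first $t$ with $\max_x\|P_t(x,\cdot)-\pi\|_{TV}\le1/4$. Define $\bar t_{mix}$ in the same way from $\bar P_t:=t^{-1}\int_0^tP_s\,ds$. Put $\pi_{min}:=\min_x\pi(x)$.

\item (Asymptotic variance) If $\pi(h)=0$ and $-Qg=h$, then $\sigma^2(h,Q):=2\langle h,g\rangle$.

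\item (Large deviations) For a distribution $\nu$ on $\cX$, let $I(Q,\nu):=\sup_{u>0}\nu(-Qu/u)$.
\end{itemize}

\begin{theorem}[Comparison theorem between $Q$ and $M_3$]\label{thm:compare}
Let $Q$ be an irreducible generator on a finite set, and let $\ell$ be as in \eqref{eq:ell}.
\begin{enumerate}
\item\label{it:hit} (Hitting times) For every non-empty $A\subseteq\cX$ and $\lambda>0$,
$$\E_\pi\big(e^{-16\ell\lambda\tau_A(M_3)}\big)\le\E_\pi\big(e^{-\lambda\tau_A(Q)}\big)\le\E_\pi\big(e^{-\lambda\tau_A(M_3)/(2\ell)}\big).$$
In particular $(2\ell)^{-1}\E_\pi\tau_A(M_3)\le\E_\pi\tau_A(Q)\le16\ell\,\E_\pi\tau_A(M_3)$.

\item\label{it:com} (Commute times) For all $x,y$,
$$\ell^{-1}t_{com}^{x,y}(M_3)\le t_{com}^{x,y}(Q)\le\ell\,t_{com}^{x,y}(M_3),$$
and the same inequalities hold for $t_{av}$.

\item\label{it:sing} (Singular values) For every $k$, $\ \lambda_k/(16\ell)\le\gamma_k\le8\ell\lambda_k$.

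\item\label{it:mix} (Mixing times) The times $\bar t_{mix}(Q)$ and $t_{mix}(M_3)$ are within a factor $C\ell\log(1/\pi_{min})$ of each other, where $C$ is universal.

\item\label{it:var} (Asymptotic variance) If $\pi(h)=0$, then $\sigma^2(h,Q)\le\ell\,\sigma^2(h,M_3)$.

\item\label{it:ld} (Large deviations) For every distribution $\nu$, $\ I(M_3,\nu)\le\ell\,I(Q,\nu)$.
\end{enumerate}
\end{theorem}

For stationary hitting times, commute times and capacities, $2\ell M_3$ is therefore faster than $Q$, as $M_2$ was conjectured to be, and $M_3/(16\ell)$ is slower.

\begin{rk}
Section \ref{sec:ex} shows that items \eqref{it:var} and \eqref{it:ld} have no logarithmic converse, and that item \eqref{it:mix} needs both the time average and the dependence on $\pi_{min}$. We prove that the order $\log n$ is optimal for \eqref{eq:cap} and for the Laplace transform order in item \eqref{it:hit}. We do not know whether commute times alone can always be matched within a universal constant.
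\end{rk}

\subsection{A bound on the Dirichlet form of $M_3$}

The Dirichlet form of $\bar Q$ is $\pi(-f\,Qf)$. That of $M_3$ can be much larger, but it is controlled by the same expression with an absolute value inside.

\begin{lemma}\label{lem:abs}
For every $f:\cX\to\mathbb R$, $\ \cE_{M_3}(f)\le16\ell\,\pi(|f\,Qf|)$.
\end{lemma}

\begin{proof}
Let $\Psi(a,b):=\min\{(a-b)^2,(a^2+b^2)/2\}$, so that $\Psi(b,b)=0$ and $\Psi(a,b)\ge(a-b)^2/4$. We claim that for all $a,b$ there is $s$ with $|s|\le6|a|$ and
$$\Psi(a',b)-\Psi(a,b)\le s(a'-a)+(a'-a)^2\qquad\text{for all }a'.$$
If the minimum defining $\Psi(a,b)$ is attained by the second term, take $s=a$. Otherwise take $s=2(a-b)$. In that case $d=b-a$ satisfies $d^2\le2ad+2a^2$, whence $|d|\le(1+\sqrt3)|a|\le3|a|$. This proves the claim.

Consequently $F_y:=\Psi(f(\cdot),f(y))$ satisfies, for all $x$ and $y$,
$$QF_y(x)\le6|f(x)Qf(x)|+\sum_{z\ne x}Q(x,z)(f(z)-f(x))^2 .$$
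By \eqref{eq:dynkin} and \eqref{eq:mu}, for every non-empty $S$,
$$\tfrac12\cT_S(f)\le\bE_SF_{Y_0}(Y_\rho)\le6\pi(|f\,Qf|)+2\cE_Q(f)\le8\pi(|f\,Qf|).$$
Lemma \ref{lem:trace} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:compare}}

We begin with item \eqref{it:hit}. For an irreducible $M\in\cR(\pi)$,
\begin{equation}\label{eq:laplace}
\lambda\E_\pi\big(e^{-\lambda\tau_A(M)}\big)=\min\{\lambda\pi((1-w)^2)+\cE_M(w):\ w|_A=0\}.
\end{equation}
Indeed, at the minimum $v=1-w$ solves $(\lambda-M)v=0$ off $A$, so $v(x)=\E_xe^{-\lambda\tau_A(M)}\in[0,1]$. The minimal value is $\langle v,(\lambda-M)v\rangle=\langle1,(\lambda-M)v\rangle=\lambda\pi(v)$.

Let $u(x)=\E_xe^{-\lambda\tau_A(Q)}$. The function $w=1-u$ vanishes on $A$ and satisfies $|w\,Qw|=\lambda u(1-u)$. Use it in \eqref{eq:laplace} with $M=M_3/(16\ell)$. By Lemma \ref{lem:abs}, the minimum is at most $\lambda\pi(u^2)+\lambda\pi(u(1-u))=\lambda\pi(u)$. This is the left inequality.

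For the right inequality, let $w$ be the minimizer in \eqref{eq:laplace} for $M=2\ell M_3$. Consider the $Q$-chain under $\bE_A$. Let $T$ be the time it spends outside $A$ before $\tau_A^+$, and let $W:=\max_{0\le k\le\rho}w(Y_k)\in[0,1]$. Applying \eqref{eq:control} to $w$ on each side of the maximum gives $2W^2\le\sum_{k=0}^{\rho-1}\xi_k$. Hence $\bE_AW^2\le\ell\,\cE_{M_3}(w)$ by \eqref{eq:kac}. Together with \eqref{eq:mu}, this yields
$$\lambda\pi((1-w)^2)+2\ell\,\cE_{M_3}(w)\ge\lambda\pi(A)+\bE_A\big[\lambda T(1-W)^2+2W^2\big].$$
For $s\ge0$ we have $s(1-W)^2+2W^2\ge2s/(2+s)\ge1-e^{-s}$, the last step being $\tanh(s/2)\le s/2$. The right side is thus at least
$$\lambda\pi(A)+\bE_A\big[1-e^{-\lambda T}\big]=\lambda\pi(A)+\lambda\,\bE_A\int_0^Te^{-\lambda(T-t)}\,dt=\lambda\pi(u),$$
by the Markov property and \eqref{eq:mu}. The statement about means follows as $\lambda\to0$.

Item \eqref{it:com} follows from \eqref{eq:cap}. For $x\ne y$ the capacity between $\{x\}$ and $\{y\}$ is the long-run number of round trips per unit time, which is $1/t_{com}^{x,y}$ by the renewal theorem. Moreover $t_{av}=\frac12\sum_{x,y}\pi(x)\pi(y)t_{com}^{x,y}$.

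Next we prove item \eqref{it:sing}. Lemma \ref{lem:abs} gives $\cE_{M_3}(f)\le16\ell\|f\|\,\|Qf\|$, so $\lambda_k\le16\ell\gamma_k$ by the min-max principle. For the converse, the stationary chain jumps out of $x$ on average $t\pi(x)q(x)$ times during $[0,t]$. Lemma \ref{lem:control} and the Markov property therefore give
\begin{equation}\label{eq:increment}
\|P_tf-f\|^2\le\E_\pi(f(X_t)-f(X_0))^2\le t\,\bE\xi_0\le2t\ell\,\cE_{M_3}(f).
\end{equation}
Let $k\ge2$ and $t=1/(8\ell\lambda_k)$, and let $f$ lie in the span of the first $k$ eigenfunctions of $-M_3$. By \eqref{eq:increment}, $\|P_sf-f\|\le\|f\|/2$ for $s\le t$. Hence $\|\bar P_tf\|\ge\|f\|/2$ and
$$\|Q\bar P_tf\|=t^{-1}\|P_tf-f\|\le t^{-1}\|\bar P_tf\| .$$
The functions $\bar P_tf$ form a $k$-dimensional space, so $\gamma_k\le1/t$.

For item \eqref{it:mix}, the usual spectral bounds for reversible chains \citep[Chapter 4]{AF02} give $\log2\le\lambda_2t_{mix}(M_3)\le\log(2\pi_{min}^{-1/2})$. By item \eqref{it:sing} it suffices to show that
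$$1/4\le\gamma_2\,\bar t_{mix}(Q)\le32j,\qquad j:=\lceil\log_2(4\pi_{min}^{-1/2})\rceil .$$
We argue as in \cite{Chatterjee23} and \cite{EL26}. If $\pi(f)=0$, then $\gamma_2\|\bar P_tf\|\le\|Q\bar P_tf\|\le2\|f\|/t$. With $t=4/\gamma_2$, every row of $\bar P_t^{\,j}$ is therefore within $2^{-j-1}\pi_{min}^{-1/2}\le1/8$ of $\pi$ in total variation. For $T=8jt$, the rows of $\bar P_T$ and $\bar P_T\bar P_t^{\,j}$ differ by at most $jt/T=1/8$. This proves the upper bound.

For the lower bound let $t=\bar t_{mix}(Q)$. Any two rows of $\bar P_t$ are within $1/2$ of each other, so the rows of $\bar P_t^{\,4}$ are within $1/16$ of $\pi$. The map $f\mapsto\bar P_t^{\,4}f-\pi(f)$ then has norm at most $1/8$ on $L^\infty$ and at most $2$ on $L^1(\pi)$, hence at most $1/2$ on $L^2(\pi)$. For $\pi(f)=0$ this gives $\|f\|/2\le\|f-\bar P_t^{\,4}f\|\le2t\|Qf\|$, as required.

For item \eqref{it:var}, let $h\ne0$, solve $-Qg_1=h=-Q^*g_2$, and put $g=(g_1+g_2)/2$. Then $Qg=\bar Qg_2$, and $v:=\sigma^2(h,Q)/2$ equals both $\langle h,g\rangle$ and $\cE_Q(g_2)$. Fix a non-empty $S$. Since $\hat g=g$ on $S$, formula \eqref{eq:trace} applied to $\hat g$ gives $\cT_S(g)=\cE_Q(\hat g)$. Applied to $g$, it gives
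$$\cT_S(g)=\langle\hat g,-\bar Qg_2\rangle\le\big(\cE_Q(\hat g)\,v\big)^{1/2}.$$
So $\cT_S(g)\le v$, and $\cE_{M_3}(g)\le\ell v$ by Lemma \ref{lem:trace}. By the Cauchy-Schwarz inequality, $\sigma^2(h,M_3)/2\ge\langle h,g\rangle^2/\cE_{M_3}(g)\ge v/\ell$.

Finally we prove item \eqref{it:ld}. By reversibility, $I(M_3,\nu)=\cE_{M_3}(f)$ with $f=\sqrt{\nu/\pi}$ \citep[Theorem IV.14]{Ho00}. Suppose $\nu>0$, fix a non-empty $S$, and take $u(x)=\E_xf(X_{\tau_S})$. Then $Qu=0$ off $S$, and \eqref{eq:trace} gives
$$I(Q,\nu)\ge-\sum_{y\in S}\pi(y)f(y)Qu(y)=\cT_S(f).$$
Lemma \ref{lem:trace} gives the claim. For general $\nu$, apply it to $\nu_\epsilon=(1-\epsilon)\nu+\epsilon\pi$ and let $\epsilon\to0$, noting that $I(Q,\nu_\epsilon)\le I(Q,\nu)$ by convexity and $I(Q,\pi)=0$. \qed

\section{Examples}\label{sec:ex}

The first example shows that the logarithm is necessary and that a good reversiblization must make long jumps. The second concerns the factor $\log(1/\pi_{min})$.

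\subsection{The directed cycle and optimality of the logarithm}

Let $\cX=\mathbb Z/n\mathbb Z$ with $n\ge3$, and let $Q$ jump from $x$ to $x+1$ at rate one. Then $\pi$ is uniform, and any two disjoint arcs have capacity $1/n$. Here $M_1=0$, $M_2$ is a simple random walk, and
$$M_3(x,x+j)=\frac1{j(j+1)}+\frac1{(n-j)(n-j+1)},\qquad1\le j\le n-1 .$$
We have $t_{com}^{0,j}(Q)=n$ and $t_{com}^{0,j}(M_2)=j(n-j)$, so the conjectured comparison between $Q$ and $M_2$ fails for $n\ge5$. Write $|x|$ for the cyclic distance from $x$ to $0$.

\begin{proposition}\label{prop:cycle}
Let $Q$ be the directed cycle, $M\in\cR(\pi)$ and $K\ge1$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $d_{\capa}(Q,M)\le\log K$;
\item[(b)] $\E_\pi(e^{-K\lambda\tau_A(M)})\le\E_\pi(e^{-\lambda\tau_A(Q)})\le\E_\pi(e^{-\lambda\tau_A(M)/K})$ for all non-empty $A$ and all $\lambda>0$.
\end{enumerate}
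Then $K\ge\frac14\log(n/2)$. If in addition $M(x,y)=0$ whenever $|x-y|>r$, then $K\ge\frac13\sqrt{n/r}$.
\end{proposition}

The case $r=1$ covers every multiple of every convex combination of $M_1$ and $M_2$, including $\bar Q$.

\begin{proof}
Let $m=\lfloor n/2\rfloor$, and let $c_j$ be the sum of $M(x,y)$ over unordered pairs at distance $j$. Every arc $A$ of $m$ states satisfies $\sum_{x\notin A,\,y\in A}M(x,y)\le K$. Under (a) this is the bound on $\capa(A,A^c,M)$. Under (b) it follows from the left inequality by comparing the terms of order $1/\lambda$ as $\lambda\to\infty$. A pair at distance $j$ is separated by exactly $2j$ of the $n$ such arcs, so
\begin{equation}\label{eq:cuts}
\sum_{j=1}^m jc_j\le Kn/2 .
\end{equation}

Let $\varphi$ be concave and increasing on $[0,m]$, with $\varphi(0)=0$ and $\varphi(m)=1$, and put $g_a(x)=\varphi(|x-a|)$. We claim that $\cE_M(g_a)\ge1/(2Kn)$ for every $a$. Under (a) this follows from \eqref{eq:dirichlet}. Under (b), letting $\lambda\to0$ gives $\E_\pi\tau_a(M)\le K(n-1)/2$. Moreover $\E_\pi\tau_a(M)\ge\pi(g_a)^2/\cE_M(g_a)$, by the Cauchy-Schwarz inequality for the Dirichlet form applied to $g_a$ and $x\mapsto\E_x\tau_a(M)$. Concavity gives $\pi(g_a)\ge1/2$, and the claim follows.

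Let $\beta$ be the maximum of $j^{-1}\sum_x(g_0(x+j)-g_0(x))^2$ over those $j$ with $c_j>0$. Summing the claim over $a$ and using \eqref{eq:cuts}, we find
$$\frac1{2K}\le\sum_a\cE_M(g_a)=\frac1n\sum_{j=1}^mc_j\sum_x(g_0(x+j)-g_0(x))^2\le\frac{\beta K}2 .$$
Thus $K\ge\beta^{-1/2}$.

Take $\varphi(s)=\log(1+s)/\log(1+m)$. For each $i\ge1$, at most four states $x$ have $\min\{|x|,|x+j|\}=i-1$. Hence
$$\log^2(1+m)\sum_x(g_0(x+j)-g_0(x))^2\le4\sum_{i\ge1}\log^2\Big(1+\frac ji\Big)\le4j\int_0^\infty\log^2\Big(1+\frac1s\Big)ds .$$
The integral equals $2\zeta(2)<4$. So $\beta\le16/\log^2(n/2)$, which is the first assertion. For the second, take $\varphi(s)=s/m$, for which $\beta\le nr/m^2\le9r/n$.
\end{proof}

\begin{rk}
Let $n$ be even, let $A$ be an arc of $n/2$ states, and put $h=\mathbf 1_A-\mathbf 1_{A^c}$ and $\nu=\pi(\cdot\,|A)$. Then $\sigma^2(h,Q)=1$ and $I(Q,\nu)=1$. Any $M$ satisfying (a) has $\cE_M(\mathbf 1_A)\le K/n$, and so $\sigma^2(h,M)\ge n/(2K)$ and $I(M,\nu)\le2K/n$. A reversible generator therefore cannot match either of these quantities together with the capacities, except within a power of $n$. Also, $t_{mix}(Q)$ has order $n^2$ while $\bar t_{mix}(Q)$ has order $n$, so the time average in item \eqref{it:mix} cannot be removed.
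\end{rk}

\subsection{The winning streak and the factor $\log(1/\pi_{min})$}

Let $\cX=\{0,\dots,n-1\}$. Let $Q$ jump at rate one from $x$ to $x+1$ if $x<n-1$, and at rate one from $x$ to $0$ if $x>0$. Then $\pi(0)=1/2$ and $\pi_{min}=2^{-(n-1)}$. By Lemma \ref{lem:basic}, $M_3(x,0)\ge1/2$ for all $x>0$. Coupling these jumps gives $t_{mix}(M_3)\le2\log4$.

From any $x>0$, the reversed chain can move only to $x-1$, and it does so at rate at most $2$. Started at $n-1$, it reaches $0$ by time $t$ with probability at most $2t/(n-1)$. Hence $\bar t_{mix}(Q^*)\ge(n-1)/8$. The generators $Q$ and $Q^*$ have the same $M_3$. For $Q^*$, the two times in item \eqref{it:mix} of Theorem \ref{thm:compare} thus differ by a factor of order at least $\log(1/\pi_{min})$, although $\ell\le2\log n$.

\end{document}
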